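\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\calF}{\mathcal F}
\newcommand{\calK}{\mathcal K}
\newcommand{\calP}{\mathcal P}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\tw}{\mathsf{tw}}
\newcommand{\fhtw}{\mathsf{fhtw}}
\newcommand{\adw}{\mathsf{adw}}
\newcommand{\subw}{\mathsf{subw}}

\title{Compiling Joins into Small Linear Programs\\ for Support Vector Machine Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Support Vector Machine (SVM) training on the $N$ rows of a join, which can be exponentially larger than its tables. We show that every acyclic join of $m$ tables with $n$ tuples each can be replaced, once and deterministically, by $O(\epsilon^{-1}\log N)$ weighted virtual points that are tied to the hypothesis by $\widetilde O(nm^5/\epsilon^2)$ linear constraints. The replacement preserves the total hinge loss of \emph{every} hypothesis within a factor $1+\epsilon$, and the same constraints do this for \emph{every} nonnegative convex loss. So relational SVM training reduces to one small quadratic program, with no stability assumption.

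We then prove an unconditional converse that holds for each fixed query, cyclic or not, on each individual database. For one-hot features, the smallest linear program that approximates the hinge loss within a query-dependent constant has the same size, up to polylogarithmic factors, as the smallest cover of the join by acyclic joins. The same method shows that polynomial dependence on $1/\epsilon$ is necessary.
\end{abstract}

\section{Introduction}

Training data is often spread over tables $T_1,\dots,T_m$ of a relational database. The usual way to learn from it has two stages:
\begin{enumerate}
\item The database materializes the design matrix $J=T_1\Join\dots\Join T_m$.
\item A solver, which knows nothing about databases, minimizes a sum with one term per row of $J$.
\end{enumerate}
This division of labor is convenient. The database is consulted once, and afterwards the user may change the loss, tune the regularizer, or add constraints. Its defect is that tables with $n$ tuples can produce $n^m$ rows.

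Abo-Khamis, Im, Moseley, Pruhs and Samadian~\cite{svm} asked which learning problems have \emph{relational} algorithms, meaning algorithms that run in polynomial time on acyclic joins. For SVM they met the \emph{subtraction problem}: each coordinate of the gradient is a difference of two sums, and approximating this difference is $\#P$-hard. They responded with a descent method that returns to the tables at every step and is guaranteed to converge on stable instances.

A relational algorithm of this kind gives up the division of labor. We ask whether it can be kept.

\begin{mdframed}
\noindent\textbf{The Relational Compilation Question:}
\renewcommand{\labelenumi}{\Alph{enumi}.}
\begin{enumerate}
\item Can the database hand the solver one small system of linear constraints that stands in for the design matrix, for all hypotheses and all convex losses?
\item For a given query and database, how small can such a system be?
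\end{enumerate}
\end{mdframed}

\subsection{Background}

\noindent\textbf{Joins:}
Table $T_i$ has a nonempty set $E_i$ of columns and at most $n$ \emph{tuples}, where $n\ge2$. The \emph{query} is the hypergraph $H$ with edges $E_1,\dots,E_m$ and vertex set $V=\bigcup_iE_i$, and $d=|V|$. We write $x_X$ for the restriction of an assignment $x$ to $X\subseteq V$. The $N$ \emph{rows} of $J$ are the assignments $x$ with $x_{E_i}\in T_i$ for all $i$.

A \emph{tree decomposition} of $H$ is a tree whose nodes carry subsets of $V$, called bags, such that each $E_i$ lies in some bag and the bags containing any one column form a subtree. The join is \emph{acyclic} if $E_1,\dots,E_m$ are themselves the bags of a tree decomposition, which is then called a join tree.

\smallskip\noindent\textbf{Scores and losses:}
Let $U$ be the disjoint union of the tables. A \emph{score vector} $s\in\R^U$ gives each row $x$ the sum $s(x)$ of the scores of its $m$ tuples. A \emph{loss} is any convex function $\varphi:\R\to[0,\infty)$, and we put
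\[
L_\varphi(s)=\sum_{x\in J}\varphi(s(x)).
\]
The prediction $\beta\cdot x$ of a linear model has the form $s(x)$ with $s$ linear in $\beta$, since each feature can be charged to one table that contains it. If every tuple has its own one-hot feature, then $s$ is itself the hypothesis. For the hinge loss $\varphi(u)=\max(0,1-u)$ we write $L$ instead of $L_\varphi$.

\smallskip\noindent\textbf{SVM training:}
One column holds a label $y(x)\in\{-1,1\}$ and the others hold features. For a given $\lambda\ge0$ the goal is to minimize
\[
F(\beta)=\frac1N\sum_{x\in J}\max\bigl(0,\,1-y(x)\,\beta\cdot x\bigr)+\lambda\|\beta\|_2^2 .
\]

\subsection{Our Results}

The obvious stand-in for $J$ is a small weighted set of points. Section~\ref{sec:points} observes that no such set exists, for any approximation factor. Our main result is that a few points suffice once their scores are tied to the hypothesis through linear \emph{inequalities}. The construction is in Section~\ref{sec:design} and its analysis is in Section~\ref{sec:analysis}.

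\begin{theorem}\label{thm:main}
Let $J$ be a nonempty acyclic join and let $0<\epsilon\le1$. One can deterministically compute positive integers $w_1,\dots,w_K$, with $K=O(\epsilon^{-1}\log 2N)$, and a system $\calP$ of linear equations and inequalities in $s$, $z_1,\dots,z_K$ and auxiliary variables, such that:
\begin{enumerate}
\item[(a)] every solution of $\calP$ satisfies $L_\varphi(s)\le(1+\epsilon)\sum_l w_l\varphi(z_l)$ for all losses $\varphi$;
\item[(b)] every $s\in\R^U$ extends to a solution that satisfies $\sum_l w_l\varphi(z_l)\le L_\varphi(s)$ for all losses $\varphi$.
\end{enumerate}
The number of variables and constraints is
\[
O\!\left(\frac{nm^3}{\epsilon^2}\log^2(2N)\log^2\frac{nm}{\epsilon}\right)=\widetilde O\!\left(\frac{nm^5}{\epsilon^2}\right).
\]
Each constraint is homogeneous and has at most four variables, with coefficients in $\{\pm1,\pm2\}$. Given a join tree, $\calP$ is built in a number of steps proportional to this bound plus $O(dmn\log n)$.
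\end{theorem}

The system depends only on $\epsilon$ and on which tuples join with which. Hence one system serves for quantile, Huber and $\ell_p$ regression, and one system per label serves for SVM and logistic regression. Any regularizer, and any constraints on $\beta$, can be added afterwards. For SVM we get the following.

\begin{corollary}\label{cor:svm}
For every SVM instance on an acyclic join there is a convex function $\widetilde F$ with
\[
\widetilde F(\beta)\le F(\beta)\le(1+\epsilon)\widetilde F(\beta)\qquad\text{for all }\beta,
\]
whose minimization is an explicit convex quadratic program with $\widetilde O(nm^5/\epsilon^2)$ constraints. Solving it gives $\widehat\beta$ with $F(\widehat\beta)\le(1+\epsilon)\min F$, in time polynomial in $1/\epsilon$ and the bit length of the input.
\end{corollary}

For comparison, the time bound in~\cite{svm} for a single descent step is $\widetilde O(nm^8d^2/\epsilon^2)$, which exceeds the size of our whole program.

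We turn to part B of the question, now for arbitrary queries.

\begin{definition}~
\begin{itemize}
\item An \emph{$\alpha$-approximate formulation} for $J$ is a polyhedron that projects onto the epigraph of a function $G:\R^U\to[0,\infty)$ with $G\le L\le\alpha G$. Its \emph{size} is its number of inequalities.
\item Identify each tree decomposition $\tau$ of $H$ with its set of bags, so that there are at most $C_0=2^{2^d}$ of them. A \emph{$\tau$-join} is a join with one table for each bag of $\tau$. It is acyclic.
\item A \emph{cover} of $J$ is a choice of one possibly empty $\tau$-join for each $\tau$, such that their union is $J$. We let $\cov(J)$ be the least total number of tuples in the tables of a cover.
\end{itemize}
\end{definition}

Covers are what the join algorithms of~\cite{marx,panda} produce. A formulation, in contrast, may use arbitrary real coefficients and need not be efficiently constructible. We show that this freedom saves at most a polylogarithmic factor, on every database.

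\begin{theorem}\label{thm:converse}
For every query $H$ there is a constant $C$ such that the following hold for all tables.
\begin{enumerate}
\item[(a)] There is a $C$-approximate formulation of size at most $C\cov(J)\log^4(\cov(J)+2)$.
\item[(b)] If there is an $\alpha$-approximate formulation of size $R$, for any finite $\alpha$, then
\[
\cov(J)\le C(R+2)\log^d(R+2).
\]
\end{enumerate}
\end{theorem}

For example, every tree decomposition of the triangle query has $V$ as a bag, so $\cov(J)=N$. Thus on every database, every formulation for this query has size $\Omega(N/\log^3N)$, and materializing the join is nearly optimal.

Section~\ref{sec:consequences} derives worst-case consequences. With $D$ values per column, the optimal size is $\widetilde\Theta(D^{\tw+1})$ for every query of treewidth $\tw$ and every fixed approximation factor greater than $1$. Also, bounded submodular width characterizes the query classes with fixed-parameter polynomial size. Finally, the same method limits the dependence on $\epsilon$ in Theorem~\ref{thm:main}.

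\begin{theorem}\label{thm:eps}
Fix $m\ge4$. For infinitely many $n$, with $\epsilon=n^{-3m/2}/(4m)$, every $(1+\epsilon)$-approximate formulation for the cross product of $m$ tables with $n$ tuples each has size at least $\epsilon^{-1/6}\ge n^{m/4}$.
\end{theorem}

So exact formulations are large even for acyclic joins, and no size bound $g(m)\,n^{O(1)}\epsilon^{-c}$ with $c<1/6$ is possible.

These results have three limits. The lower bounds concern formulations that are valid for all score vectors, that is, for one-hot features. The factor in Theorem~\ref{thm:converse}(a) is not $1+\epsilon$, because the joins in a cover may overlap. And our constant $C$ is very large.

\begin{mdframed}
\noindent\textbf{Main Takeaway Point:}
For convex losses of a linear model on an acyclic join, one never has to approximate a gradient. The objective is uniformly close to another convex function that has a small explicit description.
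\end{mdframed}

\subsection{Related Results}

Exact SVM gradients over joins are computed in~\cite{faqai}, in time exponential in $m$. The closest predecessor of our construction is the algorithm of~\cite{faqai1} for counting rows under one additive inequality, which builds on approximate knapsack counting~\cite{knapsack}. We use its dynamic program over multisets. Its sketches are computed for one hypothesis at a time, and the estimates they give need not be convex in the hypothesis. The relational coresets of~\cite{coresets} incur an additive error. Oracle methods such as~\cite{ss} can minimize a convex function from approximate subgradients, which is another route to approximate training. They query the data adaptively and do not produce a formulation. For a cross product of bits, the exact hinge loss is essentially the support function of the Chow polytope, which is $\#P$-hard to evaluate~\cite{gnr}.

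Our compression step borrows from quantile sketching. Halving sorted buffers of items with weights $2^j$ goes back to~\cite{mp}. Protecting the extreme items of each buffer is the idea behind relative-error sketches~\cite{ckltv}, and summarizing adjacent items by their mean appears in~\cite{tdigest}. The linear relaxation of a sorting network is due to Goemans~\cite{goemans}. Our contribution is that these combine into a polyhedral sketch with a relative-error guarantee that survives joins.

Worst-case lower bounds in terms of width measures are known for factorised representations~\cite{bv,sv} and semiring circuits~\cite{fkz}. Treewidth lower bounds on linear programs are known for correlation polytopes~\cite{aboulker}. Theorem~\ref{thm:converse} differs in applying to all linear programs while being tight on each database. Its proof uses Yannakakis's factorization~\cite{yan91} and the entropy method of Chan, Lee, Raghavendra and Steurer~\cite{clrs}. It also needs an extension of Vorob'ev's theorem~\cite{vorobev}, Lemma~\ref{lem:gadget}, whose counterpart for relations is the theory of tree projections~\cite{gs}. We prove that lemma by adapting constructions that destroy cliques~\cite{ho} and unwind induced cycles~\cite{hkn}.

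\section{Hardness of Summarizing a Join by Points}\label{sec:points}

The following simple observation explains why auxiliary variables are needed.

\begin{lemma}
There is a cross product of $m+1$ tables, each with at most two tuples, whose hinge loss is not approximated for all $\beta$, within any finite factor, by any positively weighted set of fewer than $2^m$ labeled points. The points need not be rows of the join.
\end{lemma}

\begin{proof}
Let the rows have feature vectors $(1,u)$ for $u\in\{0,1\}^m$, all with label $+1$. The loss vanishes exactly on the full-dimensional polyhedron $\{\beta:\beta\cdot(1,u)\ge1\text{ for all }u\}$. For each $u_0$ there is a $\beta$ such that $\beta\cdot(1,u)$ is the Hamming distance from $u$ to $u_0$, and this $\beta$ violates only the inequality of $u_0$. So the polyhedron has $2^m$ facets. An approximation must have the same zero set, but the zero set of the loss of $K$ points has at most $K$ facets.
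\end{proof}

\section{Algorithm Design}\label{sec:design}

\subsection{Review of Sorting Networks}

A sorting network is a fixed sequence of comparators, each of which replaces the values $a,a'$ on two wires by their maximum and minimum. Batcher~\cite{batcher} constructs one for $q$ inputs with $O(q\log^2q)$ comparators. Following~\cite{goemans}, we give each comparator two new output variables $b,b'$ and the constraints
\begin{equation}\label{eq:comparator}
b+b'=a+a',\qquad b\ge a,\qquad b\ge a'.
\end{equation}
We also require the final outputs to satisfy $b_1\ge\dots\ge b_q$. We call this system a \emph{relaxed sort}. Actually running the network gives a solution, which we call the \emph{honest} one.

\subsection{Overview of Our Approach}

The multiset of all row scores can be built along the join tree by taking unions and pairwise sums. To keep the multisets short, we repeatedly sort them and merge neighbors into their mean. Merging can only lower a convex loss, and it lowers the loss very little if a few of the largest and smallest values are left alone.

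Only the sorting is nonlinear in $s$. We sort only items of equal weight, so the weights and the wiring of the computation do not depend on $s$. We can therefore replace every sort by a relaxed sort. A solver may then deviate from the honest solution, but \eqref{eq:comparator} only lets it spread two values apart while preserving their sum. That never lowers a convex loss.

\subsection{Compilation Algorithm}

A \emph{list} is a finite multiset of items. Each item has a \emph{weight}, which is a known power of two, and a \emph{value}, which is a variable. The union of lists is their multiset union. The sum $A\oplus B$ has one item for each pair in $A\times B$. Its weight is the product of the two weights, and its value is constrained to equal the sum of the two values.

\medskip\noindent\textbf{Algorithm to Compress a List with Parameter $k$:}
For $j=0,1,2,\dots$, let $q$ be the current number of items of weight $2^j$. If $q\le2k+1$, keep them all. Otherwise:
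\begin{enumerate}
\item Replace their values by the outputs $b_1\ge\dots\ge b_q$ of a relaxed sort.
\item Let $p=\lfloor(q-2k)/2\rfloor$. For $i=1,\dots,p$, replace the two items $b_{k+2i-1}$ and $b_{k+2i}$ by one item of weight $2^{j+1}$, whose value $\bar b_i$ satisfies $2\bar b_i=b_{k+2i-1}+b_{k+2i}$.
\item Keep the other items, namely the first $k$ and the last $k$ or $k+1$.
\end{enumerate}
Total weight is preserved, so the loop can stop once $2^j$ exceeds it.

\medskip\noindent\textbf{Algorithm to Compile a Join:}
Delete by semijoins all tuples that occur in no row~\cite{yan81}, and root the join tree. The \emph{key} of a tuple is its restriction to the columns that its table shares with the parent table. All tuples of the root have the empty key. Let $k=\lceil8m/\epsilon\rceil$. Process the tables from the leaves up, building a list $M_i(\kappa)$ for each key $\kappa$ of $T_i$:
\begin{enumerate}
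\item For each $t\in T_i$, let $A_t$ consist of one item with weight $1$ and value $s(t)$.
\item For each $t\in T_i$ and each child $T_c$ in turn, replace $A_t$ by the compression of $A_t\oplus M_c(t_{E_i\cap E_c})$.
\item Let $M_i(\kappa)$ be the compression of the union of the lists $A_t$ over the tuples $t$ with key $\kappa$.
\end{enumerate}
All compressions use parameter $k$, except that step 3 at the root uses $k'=\lceil4/\epsilon\rceil$. The system $\calP$ consists of all the constraints generated. The weights and values of the root's list are $w_1,\dots,w_K$ and $z_1,\dots,z_K$.

\section{Algorithm Analysis}\label{sec:analysis}

Subsection~\ref{sec:compression} bounds the error of one compression. Subsection~\ref{sec:join} adds up these errors and proves Theorem~\ref{thm:main}. Once the variables have numerical values, we write $\varphi(A)$ for the sum over the items of $A$ of the weight times $\varphi$ of the value.

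\subsection{Compression Analysis}\label{sec:compression}

The main point is that the loss removed by merging can be charged to the items that are kept.

\begin{lemma}\label{lem:pair}
Let $b_1\ge\dots\ge b_q$, $p$ and $\bar b_i$ be as in the compression algorithm, and let $I$ index the kept items. Then every loss $\varphi$ satisfies
\[
0\le\sum_{i=1}^p\Bigl(\varphi(b_{k+2i-1})+\varphi(b_{k+2i})-2\varphi(\bar b_i)\Bigr)\le\frac1k\sum_{l\in I}\varphi(b_l).
\]
\end{lemma}

\begin{proof}
The first inequality is convexity. The second is linear in $\varphi$ and involves finitely many arguments, so we may replace $\varphi$ by its piecewise linear interpolant at those arguments. Expanding the interpolant around its minimum writes it as a nonnegative combination of the constant $1$ and functions $\max(0,u-\theta)$ and $\max(0,\theta-u)$. It suffices to treat these three cases.

For the constant, the middle sum is zero. For $\varphi(u)=\max(0,u-\theta)$, the $i$th term is zero unless $b_{k+2i-1}>\theta>b_{k+2i}$. Since the values are sorted, this holds for at most one $i$. That term is at most $\varphi(b_{k+2i-1})$, which is at most each of $\varphi(b_1),\dots,\varphi(b_k)$. The remaining case is symmetric and uses the last $k$ items.
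\end{proof}

\begin{lemma}\label{lem:compress}
Let $A'$ be the compression, with parameter $k$, of a list $A$ of total weight $W$.
\begin{enumerate}
\item[(a)] Every solution of the constraints has $\varphi(A)\le(1+1/k)\varphi(A')$ for all losses $\varphi$.
\item[(b)] The honest solution has $\varphi(A')\le\varphi(A)$ for all losses $\varphi$.
\item[(c)] $A'$ has at most $(2k+1)(1+\log_2W)$ items, and $O(|A|\log^2(2|A|))$ variables and constraints are generated.
\end{enumerate}
\end{lemma}

\begin{proof}
We follow the value of $\varphi$ on the whole current list. Under \eqref{eq:comparator}, both $a$ and $a'$ lie in $[b',b]$ and the two pairs have equal sums. Hence $\varphi(a)+\varphi(a')\le\varphi(b)+\varphi(b')$. So a relaxed sort never decreases the value, and an honest sort preserves it. Merging never increases it, which gives (b).

Let $A'_j$ consist of the items kept in round $j$. They are never touched again, so $A'$ is the union of the $A'_j$. By Lemma~\ref{lem:pair}, multiplied by $2^j$, the merges of round $j$ decrease the value by at most $\varphi(A'_j)/k$. Summing over $j$ gives $\varphi(A')\ge\varphi(A)-\varphi(A')/k$, which is (a).

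Each round keeps at most $2k+1$ items, and no weight exceeds $W$. Each round passes on at most half as many items as it handles, so all rounds together handle at most $2|A|$ items. This gives (c).
\end{proof}

\subsection{Join Analysis}\label{sec:join}

Write $A\preceq_\alpha A'$ if $\varphi(A)\le\alpha\,\varphi(A')$ for all losses $\varphi$.

\begin{lemma}\label{lem:compose}
If $A\preceq_\alpha A'$ and $B\preceq_{\alpha'}B'$, then $A\cup B\preceq_{\max(\alpha,\alpha')}A'\cup B'$ and $A\oplus B\preceq_{\alpha\alpha'}A'\oplus B'$.
\end{lemma}

\begin{proof}
The claim for unions is immediate. For each real $a$, the translate $\varphi_a(u)=\varphi(a+u)$ is a loss. Summing over the items of $A$, with weights $w$ and values $a$, we get
\[
\varphi(A\oplus B)=\sum w\,\varphi_a(B)\le\alpha'\sum w\,\varphi_a(B')=\alpha'\varphi(A\oplus B').
\]
In the same way $\varphi(A\oplus B')\le\alpha\,\varphi(A'\oplus B')$.
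\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M_i^*(\kappa)$ be the list that the algorithm would build with no compression. In a join tree, the subtrees of distinct children of $T_i$ share only columns of $T_i$. So, by induction, $M_i^*(\kappa)$ has one item of weight $1$ for each row with key $\kappa$ in the join of the subtree rooted at $T_i$. The value of the item is the sum of the scores of that row's tuples. In particular, $\varphi$ takes the value $L_\varphi(s)$ on the uncompressed list of the root.

Fix any solution of $\calP$, and let $m_i$ be the number of tables in the subtree rooted at $T_i$. We claim that, away from the root,
\[
M_i^*(\kappa)\preceq_{(1+1/k)^{2m_i-1}}M_i(\kappa).
\]
By induction and Lemmas~\ref{lem:compress}(a) and~\ref{lem:compose}, each child $T_c$ contributes $(2m_c-1)+1$ to the exponent in step 2. These contributions add up to $2m_i-2$. In step 3 the union contributes nothing and the compression contributes $1$. This proves the claim. At the root the same count gives the factor
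\[
(1+1/k)^{2m-2}(1+1/k')\le e^{\epsilon/2}\le1+\epsilon,
\]
which proves (a). For (b), take the honest solution and repeat the induction with Lemma~\ref{lem:compress}(b).

Every remaining tuple occurs in a row of $J$, so every partial row represented in a list extends to a row of $J$. Hence all lists have total weight at most $N$. Lemma~\ref{lem:compress}(c) now gives the bound on $K$, and shows that every compressed list has at most $Q=O(\epsilon^{-1}m\log2N)$ items. Step 2 performs at most $n(m-1)$ compressions, each on at most $Q^2$ items. Step 3 handles at most $nQ$ items per table. The total size is $O(nmQ^2\log^2(nQ))$, which is the stated bound because $N\le n^m$. Apart from writing out the constraints, the algorithm only has to sort and match the tables on their shared columns.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:svm}]
For $y=\pm1$, deleting the tuples that carry the other label leaves an acyclic join $J^y$. Apply Theorem~\ref{thm:main} to each nonempty $J^y$ to get $\calP^y$ and $w^y$. Charge each feature to one table containing it. Set $s^y(t)=y\sum_v\beta_vt_v$, summing over the features charged to the table of $t$, so that $s^y(x)=y\,\beta\cdot x$. Consider the program
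\[
\text{minimize}\quad\frac1N\sum_{y,l}w^y_lu^y_l+\lambda\|\beta\|_2^2
\qquad\text{subject to}\quad \calP^y,\quad u^y_l\ge0,\quad u^y_l\ge1-z^y_l .
\]
Let $\widetilde F(\beta)$ be its optimal value when $\beta$ is fixed. This function is convex, being a partial minimum of a convex program, and Theorem~\ref{thm:main} gives $\widetilde F\le F\le(1+\epsilon)\widetilde F$. Rational convex quadratic programs can be solved exactly in polynomial time~\cite{ktk}. An optimal $\widehat\beta$ satisfies, for every $\beta$,
\[
F(\widehat\beta)\le(1+\epsilon)\widetilde F(\widehat\beta)\le(1+\epsilon)\widetilde F(\beta)\le(1+\epsilon)F(\beta).\qedhere
\]
\end{proof}

\section{Optimality Analysis}

Fix a query $H$. All constants in this section may depend on $H$, but not on the tables. Theorems~\ref{thm:converse}(b) and~\ref{thm:eps} both follow from the next statement.

\begin{theorem}\label{thm:robust}
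Let $\calK\subseteq\R^U$ be a projection of a polyhedron with $R$ inequalities. Suppose that
\begin{enumerate}
\item[(i)] $\calK$ contains every $s\in\{0,1,2\}^U$ that has $s(x)\ge1$ for all $x\in J$, and
\item[(ii)] every $s\in\calK$ has $s(x)\ge1/2$ for all $x\in J$.
\end{enumerate}
Then $\cov(J)=O\bigl((R+2)\log^d(R+2)\bigr)$.
\end{theorem}

We will color the values in the database at random and derive a score vector from the colors. Lemma~\ref{lem:junta} shows that each inequality of the polyhedron effectively sees only $O(\log R)$ values. Lemma~\ref{lem:gadget} shows that the inequalities cannot certify (ii) for a row unless the parts of the row that they see include the bags of a tree decomposition. Collecting those parts gives a cover.

\subsection{Local Certificates}

A nonempty family $\calF$ of subsets of $V$ that is closed under taking subsets is called \emph{deficient} if no tree decomposition of $H$ has all its bags in $\calF$. Let $\Sigma$ be a finite set of colors. A function of $c\in\Sigma^V$ is \emph{$\calF$-certified} if it is a sum of nonnegative functions, each of which depends only on $c_X$ for some $X\in\calF$.

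\begin{lemma}\label{lem:gadget}
For every deficient $\calF$ there are a finite set $\Sigma$ and functions $f_i:\Sigma^{E_i}\to\{0,1,2\}$ such that $f(c)=\sum_if_i(c_{E_i})$ is at least $1$ everywhere, but $f-1/2$ is not $\calF$-certified.
\end{lemma}

\begin{proof}
If some $E_i\notin\calF$, take $\Sigma=\{0,1\}$ and $f_i=1+\prod_{v\in E_i}c_v$, and let the other functions be zero. This works because the multilinear expansion of a certified function only has monomials indexed by $\calF$. So assume that every $E_i$ is in $\calF$. Then so is every singleton.

\emph{Systems and obstructions.}
A \emph{system} consists of a probability distribution $\mu_X$ on $\Sigma^X$ for each $X\in\calF$, such that $\mu_Y$ is the marginal of $\mu_X$ whenever $Y\subseteq X$. A partial coloring $a\in\Sigma^Y$ is \emph{allowed} if $Y\in\calF$ and $\mu_Y(a)>0$. Restrictions of allowed colorings are allowed. For any $a\in\Sigma^Y$, let $\Gamma(a)$ be the graph on $Y$ whose edges are the pairs on which $a$ is allowed. Call $a$ an \emph{obstruction} if either
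\begin{itemize}
\item $|Y|\ge4$ and $\Gamma(a)$ is a cycle, or
\item $|Y|\ge3$ and $\Gamma(a)$ is complete, but $a$ is not allowed.
\end{itemize}

For each obstruction $a\in\Sigma^Y$ and each $Z\subseteq Y$ on which $a$ is allowed, we define a distribution $\nu_{a,Z}$ of \emph{tags} on $Z$. In the cycle case, mark one edge of the cycle once and for all. Here $Z$ is empty, a vertex or an edge. Its tags are uniform in $\{1,2\}$, subject to being different on the marked edge and equal on any other edge. In the complete case $Z\ne Y$, and the tags are a uniformly random injection from $Z$ to $\{1,\dots,|Y|-1\}$. In both cases:
\begin{itemize}
\item $\nu_{a,Z'}$ is the marginal of $\nu_{a,Z}$ whenever $Z'\subseteq Z$;
\item no tagging of all of $Y$ lies in the support of $\nu_{a,Z}$ on every edge $Z$ of $\Gamma(a)$.
\end{itemize}

\emph{Refining a system.}
We build a new system in which a color is an old color together with one tag in $\{0,\dots,d\}$ for each obstruction of the old system. To sample the new distribution on $X\in\calF$, first draw $b$ from $\mu_X$. Then, independently for each obstruction $a\in\Sigma^Y$, let $Z=\{v\in X\cap Y:b_v=a_v\}$. Since $b$ is allowed, $a$ is allowed on $Z$. Draw the tags for $a$ on $Z$ from $\nu_{a,Z}$, and set them to $0$ on $X\setminus Z$. By the first property of the tags, this is again a system.

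Let $c'$ be a new coloring of $V$, and let $c$ be the old coloring obtained by dropping the tags. Wherever $c'$ is allowed, so is $c$. Hence $\Gamma(c')\subseteq\Gamma(c)$. If these graphs are equal, then no restriction $a$ of $c$ is an obstruction, since otherwise the tags for $a$ in $c'$ would contradict the second property. In that case $\Gamma(c)$ is chordal and all its cliques belong to $\calF$.

\emph{The function $f$.}
Start with the system on a single color and refine it $\binom d2+1$ times. Let $\Sigma$ and $\mu$ be the result. Let $f_i$ be $0$ on the allowed colorings of $E_i$ and $1$ on the others.

Suppose that $f(c)=0$ for some $c\in\Sigma^V$. Dropping the tags one round at a time gives a nested sequence of $\binom d2+2$ graphs on $V$, and each $E_i$ is a clique in all of them. Two consecutive graphs must be equal. So some chordal graph has every $E_i$ as a clique and has all its cliques in $\calF$. The maximal cliques of a chordal graph are the bags of a tree decomposition~\cite{gavril}. This contradicts the deficiency of $\calF$. Hence $f\ge1$.

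\emph{The function $f-1/2$ is not certified.}
Fix a color $o\in\Sigma$. The indicator functions of the events $c_Z=a$, for $Z\in\calF$ and $a\in(\Sigma\setminus\{o\})^Z$, are linearly independent. For $X\in\calF$, those with $Z\subseteq X$ span all functions of $c_X$. Define a linear functional on their span by sending each indicator to $\mu_Z(a)$. Because the marginals agree, it sends every function of $c_X$ to its expectation under $\mu_X$. So it is nonnegative on certified functions. But it sends each $f_i$ to $0$, and therefore sends $f-1/2$ to $-1/2$.
\end{proof}

\subsection{From Formulations to Covers}

Densities and $L_1$ norms below are relative to the uniform distribution. For a probability density $q$ on $\Sigma^\Omega$ and a set $W\subseteq\Omega$, let $q_W$ be the density of the marginal on $W$. The next lemma is a version of the entropy argument in~\cite{clrs}.

\begin{lemma}\label{lem:junta}
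Let $\Omega$ be finite, let $q\le\Lambda$ be a probability density on $\Sigma^\Omega$, and let $\gamma>0$. There is a set $B\subseteq\Omega$ with $|B|\le2d\gamma^{-2}\ln\Lambda$ such that $\|q_W-q_{W\cap B}\|_1\le\gamma$ whenever $|W|\le d$.
\end{lemma}

\begin{proof}
Let $\Delta(B)=\mathbb E[q_B\ln q_B]$, so that $0\le\Delta(B)\le\ln\Lambda$. Start with $B=\emptyset$. While some $W$ with $|W|\le d$ has $\Delta(B\cup W)-\Delta(B)>\gamma^2/2$, add it to $B$. This happens at most $2\gamma^{-2}\ln\Lambda$ times. The difference $\Delta(B\cup W)-\Delta(B)$ is the relative entropy of $q_{B\cup W}$ with respect to $q_B$, both viewed as densities on $\Sigma^{B\cup W}$. So at termination Pinsker's inequality gives $\|q_{B\cup W}-q_B\|_1\le\gamma$. Taking marginals on $W$ does not increase this distance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
A \emph{cell} is a pair consisting of a column and a value that occurs in that column. Let $\Omega$ be the set of cells. A row $x$ has the $d$ cells $(v,x_v)$, and for $B\subseteq\Omega$ we put
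\[
X_B(x)=\{v\in V:(v,x_v)\in B\}.
\]

\emph{Claim.} For each deficient $\calF$ there are at most $R+1$ sets $B\subseteq\Omega$, each of size $O(\log(R+2))$, such that every row $x$ has $X_B(x)\notin\calF$ for at least one of them.

To prove the claim, take $\Sigma$ and $f$ from Lemma~\ref{lem:gadget}. The certified functions form a finitely generated cone, which is closed. So we can fix a constant $\gamma\in(0,1]$ such that the $L_1$ distance from $f-1/2$ to this cone exceeds $(2m+1)\gamma$.

A coloring $\xi\in\Sigma^\Omega$ of the cells induces a coloring $\xi[t]$ of the columns of each tuple $t$, and a coloring $\xi[x]\in\Sigma^V$ for each row $x$. Define $s_\xi(t)=f_i(\xi[t])$ for $t\in T_i$. Then $s_\xi(x)=f(\xi[x])\ge1$ for every row, so $s_\xi\in\calK$ by (i). For each $\xi$, choose a point of the polyhedron that projects to $s_\xi$. Let $q_1(\xi),\dots,q_R(\xi)\ge0$ be the slacks of the inequalities at that point, and let $q_0=1$.

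By (ii) and the affine form of Farkas' lemma, each row $x$ has multipliers $h_j(x)\ge0$ with
\begin{equation}\label{eq:factor}
f(\xi[x])-\frac12=\sum_{j=0}^Rh_j(x)\,q_j(\xi)\qquad\text{for all }\xi .
\end{equation}
Discard any $q_j$ that is identically zero, and rescale so that the others are probability densities. Since $f\le2m$, equation \eqref{eq:factor} gives
\[
\sum_jh_j(x)\le2m\qquad\text{and}\qquad h_j(x)\max_\xi q_j(\xi)\le2m .
\]
Call $j$ \emph{flat} if $q_j\le\Lambda=2m(R+1)/\gamma$ everywhere. For each row, the multipliers of the indices that are not flat sum to at most $\gamma$. For each flat $j$, let $B_j$ be the set that Lemma~\ref{lem:junta} gives for $q_j$. These sets have size $O(\log(R+2))$ and do not depend on the row.

Fix a row $x$, and let $W$ be its set of cells, which we identify with $V$. Averaging \eqref{eq:factor} over the colors of all other cells gives $f-1/2=\sum_jh_j(x)(q_j)_W$. Therefore
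\[
\Bigl\|f-\frac12-\sum_{j\text{ flat}}h_j(x)\,(q_j)_{W\cap B_j}\Bigr\|_1\le\gamma+2m\gamma .
\]
The function $(q_j)_{W\cap B_j}$ is nonnegative and depends only on the colors of the columns in $X_{B_j}(x)$. If all these sets were in $\calF$, the sum over flat $j$ would be certified, contrary to the choice of $\gamma$. This proves the claim.

Let $\mathcal B$ consist of $\emptyset$ and the sets given by the claim for all deficient families. The number of families is a constant, so $|\mathcal B|=O(R+1)$. For a row $x$, define
\[
\calF_x=\{X:X\subseteq X_B(x)\text{ for some }B\in\mathcal B\}.
\]
If $\calF_x$ were deficient, the claim for this very family would give some $B\in\mathcal B$ with $X_B(x)\notin\calF_x$, which is absurd. So $\calF_x$ contains all bags of some tree decomposition $\tau_x$.

For $X\subseteq V$, let $S_X=\{x_X:x\in J,\ X\in\calF_x\}$. Each member of $S_X$ has all its cells in a single set of $\mathcal B$. Hence $|S_X|=O((R+2)\log^d(R+2))$. For each tree decomposition $\tau$, let $J_\tau$ be the join of the tables $S_X$ with $X\in\tau$. Every $E_i$ lies in a bag, and these tables consist of restrictions of rows of $J$, so $J_\tau\subseteq J$. Every row $x$ lies in $J_{\tau_x}$. Thus the joins $J_\tau$ form a cover of the required size.
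\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
For (b), note that $G$ and $L$ have the same zero set, namely $\{s:s(x)\ge1\text{ for all }x\in J\}$. This set is the slice of the epigraph of $G$ at height $0$, so Theorem~\ref{thm:robust} applies to it.

For (a), take a smallest cover and let $J_\tau$ be one of its nonempty joins. By minimality, each tuple of a bag table of $J_\tau$ extends to a row of $J$. Charge each $T_i$ to one bag containing $E_i$. Give each bag tuple the sum of the scores of its restrictions to the tables charged to that bag. This linear substitution preserves the score of every row.

Let $L_\tau$ be the hinge loss summed over $J_\tau$. Theorem~\ref{thm:main} with $\epsilon=1$ gives a formulation, within the stated size bound, of a function $G_\tau$ with $G_\tau\le L_\tau\le2G_\tau$. Since $L\le\sum_\tau L_\tau\le C_0L$, the function $G=\sum_\tau G_\tau/C_0$ satisfies $G\le L\le2C_0G$.
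\end{proof}

\subsection{Dependence on Width and Accuracy}\label{sec:consequences}

Suppose that column $v$ has $D_v$ possible values and that each table contains all possible tuples. In any cover, some $\tau$-join contains at least a $1/C_0$ fraction of the rows. Each of its tables then contains at least that fraction of all assignments to its bag. So for such \emph{full} tables
\begin{equation}\label{eq:full}
\cov(J)\ge\frac1{C_0}\,\min_\tau\,\max_{X\in\tau}\,\prod_{v\in X}D_v .
\end{equation}

The treewidth is defined by $\tw+1=\min_\tau\max_{X\in\tau}|X|$. The adaptive width is
\[
\adw=\max_\rho\,\min_\tau\,\max_{X\in\tau}\,\sum_{v\in X}\rho_v,
\]
where $\rho\ge0$ ranges over the weightings of $V$ that give each $E_i$ total weight at most $1$. About the fractional hypertree width $\fhtw$ and the submodular width $\subw$ we use only the following known facts.
\begin{itemize}
\item Some tree decomposition has the property that the projection of $J$ to each bag has at most $n^{\fhtw}$ tuples~\cite{agm}.
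\item $\cov(J)=\widetilde O(n^{\subw})$ for each fixed query~\cite{panda}, and $\subw=O(\adw^4)$ with an absolute constant~\cite{marx}.
\item For a class of queries whose incidence graphs have bounded degeneracy, $\fhtw$ is bounded if and only if $\adw$ is bounded~\cite{lanzinger}. This includes all classes of bounded arity.
\end{itemize}

\begin{corollary}\label{cor:width}~
\begin{enumerate}
\item[(a)] Fix a query and any $\alpha>1$. Over databases with at most $D$ values per column, the worst-case size of a smallest $\alpha$-approximate formulation is $\widetilde\Theta(D^{\tw+1})$.
\item[(b)] A class of queries has $g(H)$-approximate formulations of size $g(H)\,n^{O(1)}$, for some function $g$, if and only if it has bounded submodular width.
\item[(c)] A class of bounded incidence degeneracy has $(1+\epsilon)$-approximate formulations of size polynomial in $n$, $m$, $d$ and $1/\epsilon$ if and only if it has bounded fractional hypertree width.
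\end{enumerate}
\end{corollary}

\begin{proof}
For any tree decomposition, $J$ is the acyclic join of its projections to the bags, and we may assume that there are at most $d$ bags. Applying Theorem~\ref{thm:main} to this join, with the scores substituted as in the previous proof, gives the upper bounds in (a) and (c). Theorem~\ref{thm:converse}(a) gives the upper bound in (b).

For the lower bounds, combine \eqref{eq:full} with Theorem~\ref{thm:converse}(b). Taking $D_v=D$ gives (a). Taking $D_v=\lfloor n^{\rho_v}\rfloor$ for an optimal $\rho$ gives tables with at most $n$ tuples on which every formulation has size $\widetilde\Omega(n^{\adw})$. In (b) and (c), unbounded width implies unbounded $\adw$, so no fixed exponent suffices.
\end{proof}

It remains to prove Theorem~\ref{thm:eps}. The idea is that a very accurate formulation for a cross product contains a formulation for a cyclic join.

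\begin{proof}[Proof of Theorem~\ref{thm:eps}]
Let $H$ have one column for each pair $\{i,j\}\subseteq[m]$, and let $E_i$ consist of the pairs containing $i$. Let each $T_i$ be full over the values $\{0,\dots,D-1\}$, so that $n=D^{m-1}$. Let $J'$ be the join of these tables. Let $J$ be their cross product, obtained by giving each table its own copy of each of its columns. We identify $J'$ with the set of rows of $J$ in which the two copies of every column agree.

We first show that every tree decomposition of $H$ has a bag with at least $m^2/4$ columns. Place each table at a node whose bag contains its columns. Choose a node whose removal leaves components holding at most $m/2$ tables each. Its bag contains the column $\{i,j\}$ unless $T_i$ and $T_j$ are in the same component. So it contains at least $\binom m2-\frac m2(\frac m2-1)=m^2/4$ columns. By \eqref{eq:full},
\[
\cov(J')\ge D^{m^2/4}/C_0\ge n^{(m+1)/4}/C_0 .
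\]

Fix an order of the columns of $H$. For a row $x\in J$, read the first copies of the columns as the digits of a number in base $D$, and likewise the second copies. Let $s_0(x)$ be $2m$ times the difference of these two numbers. This is a sum of contributions from the tuples of $x$, so it comes from a score vector $s_0$. It vanishes on $J'$, and on all other rows $2m\le|s_0(x)|\le2m(n^{m/2}-1)$.

For $s\in[0,2]^U$ we have $0\le s(x)\le2m$. So, at $s_0+s$, the rows with $s_0(x)>0$ have no hinge loss, and the rows with $s_0(x)<0$ have a loss that is affine in $s$. Therefore
\[
L(s_0+s)=\ell(s)+L'(s),
\]
where $L'$ is the hinge loss summed over $J'$, and $\ell$ is an affine function with $0\le\ell(s)\le2mn^{3m/2}=1/(2\epsilon)$ on $[0,2]^U$.

Take a $(1+\epsilon)$-approximate formulation for $J$ of size $R$, with function $G$, and let
\[
\calK=\{s\in[0,2]^U:G(s_0+s)\le\ell(s)\}.
\]
This is a projection of a polyhedron with $R+2mn$ inequalities. If $s\in[0,2]^U$ and $L'(s)=0$, then $s\in\calK$ because $G\le L$. Conversely, if $s\in\calK$, then $\ell(s)+L'(s)\le(1+\epsilon)\ell(s)$. So $L'(s)\le1/2$, and hence $s(x)\ge1/2$ for all $x\in J'$. Theorem~\ref{thm:robust}, applied to $J'$, gives $R+2mn=\widetilde\Omega(n^{(m+1)/4})$. Since $m\ge4$, for all large $D$ we conclude that $R\ge(4m)^{1/6}n^{m/4}=\epsilon^{-1/6}$.
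\end{proof}

\begin{thebibliography}{99}\small
\bibitem{svm} M. Abo-Khamis, S. Im, B. Moseley, K. Pruhs, A. Samadian. A relational gradient descent algorithm for support vector machine training. arXiv:2005.05325.
\bibitem{faqai1} M. Abo-Khamis, S. Im, B. Moseley, K. Pruhs, A. Samadian. Approximate aggregate queries under additive inequalities. arXiv:2003.10588.
\bibitem{faqai} M. Abo Khamis, R. Curtin, B. Moseley, H. Ngo, X. Nguyen, D. Olteanu, M. Schleich. Functional aggregate queries with additive inequalities. arXiv:1812.09526.
\bibitem{panda} M. Abo Khamis, H. Ngo, D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? \emph{PODS}, 2017.
\bibitem{aboulker} P. Aboulker, S. Fiorini, T. Huynh, M. Macchia, J. Seif. Extension complexity of the correlation polytope. \emph{Oper. Res. Lett.}, 2019.
\bibitem{agm} A. Atserias, M. Grohe, D. Marx. Size bounds and query plans for relational joins. \emph{SIAM J. Comput.}, 2013.
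\bibitem{batcher} K. Batcher. Sorting networks and their applications. \emph{AFIPS Spring Joint Computer Conference}, 1968.
\bibitem{bv} C. Berkholz, H. Vinall-Smeeth. Factorised representations of join queries: tight bounds and a new dichotomy. arXiv:2503.20438.
\bibitem{clrs} S. O. Chan, J. Lee, P. Raghavendra, D. Steurer. Approximate constraint satisfaction requires large LP relaxations. \emph{J. ACM}, 2016.
\bibitem{coresets} J. Chen, Q. Yang, R. Huang, H. Ding. Coresets for relational data and the applications. arXiv:2210.04249.
\bibitem{ckltv} G. Cormode, Z. Karnin, E. Liberty, J. Thaler, P. Vesel\'y. Relative error streaming quantiles. \emph{J. ACM}, 2023.
\bibitem{tdigest} T. Dunning, O. Ertl. Computing extremely accurate quantiles using $t$-digests. arXiv:1902.04023.
\bibitem{fkz} A. Fan, P. Koutris, H. Zhao. Tight bounds of circuits for sum-product queries. \emph{Proc. ACM Manag. Data}, 2024.
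\bibitem{gavril} F. Gavril. The intersection graphs of subtrees in trees are exactly the chordal graphs. \emph{J. Combin. Theory Ser. B}, 1974.
\bibitem{goemans} M. Goemans. Smallest compact formulation for the permutahedron. \emph{Math. Program.}, 2015.
\bibitem{knapsack} P. Gopalan, A. Klivans, R. Meka, D. \v Stefankovi\v c, S. Vempala, E. Vigoda. An FPTAS for \#knapsack and related counting problems. \emph{FOCS}, 2011.
\bibitem{gnr} P. Gopalan, N. Nisan, T. Roughgarden. Public projects, Boolean functions, and the borders of Border's theorem. arXiv:1504.07687.
\bibitem{gs} G. Greco, F. Scarcello. Tree projections and structural decomposition methods: the power of local consistency and larger islands of tractability. arXiv:1205.3321.
\bibitem{ho} I. Hodkinson, M. Otto. Finite conformal hypergraph covers and Gaifman cliques in finite structures. \emph{Bull. Symb. Log.}, 2003.
\bibitem{hkn} J. Hubi\v cka, M. Kone\v cn\'y, J. Ne\v set\v ril. All those EPPA classes (strengthenings of the Herwig--Lascar theorem). \emph{Trans. Amer. Math. Soc.}, 2022.
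\bibitem{ktk} M. Kozlov, S. Tarasov, L. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Comput. Math. Math. Phys.}, 1980.
\bibitem{lanzinger} M. Lanzinger. FPT iff PTIME for homomorphism problems on sparse-incidence and bounded-independence patterns. arXiv:2609.21840.
\bibitem{marx} D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. \emph{J. ACM}, 2013.
\bibitem{mp} J. I. Munro, M. Paterson. Selection and sorting with limited storage. \emph{Theoret. Comput. Sci.}, 1980.
\bibitem{sv} A. T. Schoell, H. Vinall-Smeeth. A tractable circuit map for join queries. arXiv:2612.46474.
\bibitem{ss} D. Shmoys, C. Swamy. An approximation scheme for stochastic linear programming and its application to stochastic integer programs. \emph{J. ACM}, 2006.
\bibitem{vorobev} N. Vorob'ev. Consistent families of measures and their extensions. \emph{Theory Probab. Appl.}, 1962.
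\bibitem{yan81} M. Yannakakis. Algorithms for acyclic database schemes. \emph{VLDB}, 1981.
\bibitem{yan91} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.}, 1991.
\end{thebibliography}

\end{document}
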